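\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{\underline{Lemma}}
\newtheorem{Theorem}{\underline{Theorem}}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ul}{\underline}

\begin{document}
\title{Testing the weights of a multidimensional MLP when the noise covariance is nearly singular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study tests on the weights of a one hidden layer multilayer perceptron (MLP) with several outputs, when the covariance matrix of the noise may approach a singular matrix as the sample size $n$ grows. If the hidden units are distinct, the log-determinant test keeps its $\chi^2$ limit, and the local power of generalized least squares with known covariance, however fast this matrix degenerates. Identifiability alone does not give this property. Nor does any fixed number $k$ of least squares reweightings. They suffice when the condition number is $o(n^k)$, and with one small eigenvalue their exact threshold is $n^{\max(k,2k-r)}$, where $r$ is the rank of the output weights (one orthogonal configuration excepted). Beyond it, their power can tend to $0$ while that of the log-determinant test tends to $1$.
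\end{abstract}

\section{Introduction}
Let $(Y_t,Z_t)$, $1\le t\le n$, be independent copies of a pair $(Y,Z)\in\R^d\times\R^{d'}$ whose regression function is an MLP. Rynkiewicz \cite{R1} showed that the log-determinant cost function gives a $\chi^2$ test on the weights. This cost function is meant for a noise whose covariance matrix is far from the identity, but the theorem keeps this matrix fixed. We ask how badly conditioned it may be.

\subsection{The model}
With $\phi=\tanh$ and $\tilde z=(1,z^T)^T$, let
\[
Y_t=F_{W^0}(Z_t)+\varepsilon_t,\qquad F_W(z)=v_0+\sum_{j=1}^Hv_j\,\phi(u_j^T\tilde z),\qquad v_j\in\R^d .
\]
Some weights may have been removed, that is, fixed at $0$. The $s$ others form the vector $W$, which ranges over a compact set $\Theta_s\subset\R^s$. The hypothesis $H_0$ is that $s-q\ge1$ given weights vanish. We view $\R^q$ as the corresponding subspace of $\R^s$ and put $\Theta_q=\Theta_s\cap\R^q$. Our assumptions are the following.
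\begin{itemize}
\item[(A1)] $\varepsilon_t=A\eta_t$, where $\eta$ is centered, has covariance $I_d$ and is independent of $Z$. The law of $(Z,\eta)$ is fixed, $E\|Z\|^3<\infty$, and the support of $Z$ has an interior point. The invertible matrix $A$ may depend on $n$ and is bounded. We write $\Gamma_0=AA^T$.
\item[(A2)] $W^0$ may depend on $n$. It converges to a point $W^*\in\Theta_q$ which is interior to $\Theta_s$ and is the only point of $\Theta_s$ representing the function $F_{W^*}$.
\item[(A3)] For $1\le i,j\le H$, $v_j^*\ne0$, the function $u_j^{*T}\tilde z$ is not constant, and $u_i^*\ne\pm u_j^*$ if $i\neq j$.
\end{itemize}
No lower bound is put on the eigenvalues of $\Gamma_0$. Condition (A3) is the irreducibility of \cite{Sus}. It follows from (A2) when no weight has been removed.

\subsection{The two tests}
Let $\Gamma_n(W)=\frac1n\sum_t(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T$ and $U_n(W)=\ln\det\Gamma_n(W)$. This criterion goes back to \cite{BD}. Let $\hat W_n$ minimize it on $\Theta_s$. The statistic of \cite{R1} is
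\[
T_n=n\Big(\min_{\Theta_q}U_n-\min_{\Theta_s}U_n\Big).
\]
The conclusion of \cite{R1} mentions a competitor: generalized least squares with an estimated covariance. Put $Q_n(W,\Sigma)=\tr(\Sigma^{-1}\Gamma_n(W))$ and
\[
\Sigma_0=I_d,\qquad \hat W^{(l)}=\arg\min_{\Theta_s}Q_n(\cdot,\Sigma_l),\qquad \Sigma_{l+1}=\Gamma_n(\hat W^{(l)}).
\]
After a fixed number $k\ge1$ of reweightings, the statistic is
\[
S_n^{(k)}=n\Big(\min_{\Theta_q}Q_n(\cdot,\Sigma_k)-\min_{\Theta_s}Q_n(\cdot,\Sigma_k)\Big).
\]

For fixed $\Gamma_0$, the two tests have the same first order theory as soon as $k=1$ (see \cite{Gal,R2,R3}), and the convergence of such iterations is studied in \cite{Phi,Rob,JLW}. For linear models, \cite{JT} shows that the iteration attains the error of generalized least squares up to constants. Dependencies between responses have long been regarded as a danger for the determinant criterion \cite{BHME}. Tests which tolerate a singular variance matrix are built in \cite{AG,GS}. They use other statistics and are designed primarily for hypotheses which fix the whole parameter, whereas here $q$ weights must be estimated, at rates which depend on $\Gamma_0$. To our knowledge, neither the uniform validity of $T_n$ nor the range of validity of $S_n^{(k)}$ has been determined. The question arises at ordinary sample sizes: in the simulation of \cite{R3}, $n=1000$ and the condition number $\kappa$ of $\Gamma_0$ is $361$.

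We will show that:
\begin{itemize}
\item $T_n$ is asymptotically $\chi^2_{s-q}$ with no condition on $\kappa$ (Theorem \ref{main}). Without (A3), its level can be arbitrarily close to $1$ (Theorem \ref{twin}).
\item $S_n^{(k)}$ behaves like $T_n$ if $\kappa=o(n^k)$ (Theorem \ref{nk}).
\item For a fully connected MLP and one small eigenvalue, the threshold for $S_n^{(k)}$ is $n^{\max(k,2k-r)}$, where $r$ is the rank of $(v_1^0,\dots,v_H^0)$. It cannot be improved, except possibly when these vectors span $\R^d$ and lie on $d$ orthogonal axes (Theorem \ref{sharp}).
\end{itemize}

\section{Asymptotic properties of $T_n$}
We write $P_n$ for the empirical mean, $\|\cdot\|$ for the Euclidean norm of vectors and matrices, and $\Delta_W=F_W-F_{W^0}$. For positive matrices, $\Sigma\simeq\Sigma'$ means $(1-o_P(1))\Sigma'\preceq\Sigma\preceq(1+o_P(1))\Sigma'$. Assertions on random quantities are understood to hold with probability tending to $1$. We assume (A1)--(A3), except in Section \ref{sectwin}.

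\subsection{Consistency of $\hat W_n$}
The functions $A^{-1}\Delta_W$ are not uniformly bounded, so we need a self-normalized law of large numbers. Let $\mathcal F$ be the cone of scalar MLP functions with $2H$ hidden units and arbitrary weights. It contains $y^T\Delta_W$ for every $y\in\R^d$.

\begin{Lem}\label{lln}
$\rho_n:=\sup\{\|P_n\eta f\|:f\in\mathcal F,\ P_nf^2\le1\}$ tends to $0$ in probability, and, uniformly in $W$,
\begin{equation}\label{equiv}
\Gamma_n(W)\simeq\Gamma_0+P_n\Delta_W\Delta_W^T .
\end{equation}
\end{Lem}
\paragraph{Proof:} The class $\mathcal F$ is VC-subgraph \cite{KM}. Let $f_K=\max(-K,\min(f,K))$. Truncation and multiplication by a fixed function preserve the VC-subgraph property, and such a class is Glivenko--Cantelli if it has an integrable envelope (\cite{VW}, Lemma 2.6.18, Theorems 2.6.7 and 2.4.3). So $\sup_f\|P_n\eta f_K\|\to0$. If $P_nf^2\le1$, then $P_n(|f|>K)\le K^{-2}$, and by the Cauchy--Schwarz inequality
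\[
\|P_n\eta(f-f_K)\|^2\le P_n\|\eta\|^21_{|f|>K}\le K^{-1}+P_n\|\eta\|^21_{\|\eta\|^2>K}.
\]
Letting $n$ and then $K$ tend to infinity gives $\rho_n\to0$. Now $P_n\varepsilon\varepsilon^T\simeq\Gamma_0$, and the cross term of $y^T\Gamma_n(W)y$ is at most, in absolute value,
\[
2\rho_n\|A^Ty\|\big(P_n(y^T\Delta_W)^2\big)^{1/2}\le\rho_n\big(y^T\Gamma_0y+P_n(y^T\Delta_W)^2\big).\qquad\blacksquare
\]

Call a random positive definite matrix $\Sigma$ \emph{admissible} if $\Sigma$ and $\Sigma^{-1/2}A$ are $O_P(1)$. By (\ref{equiv}), every $\Sigma_l$ is admissible. Say that a random point $W\in\Theta_s$ \emph{fits} a cost function $C_n$ if $C_n(W)\le C_n(W^0)+O_P(1/n)$.

\begin{Lem}\label{cons}
If $W$ fits $U_n$, then $P_n\|A^{-1}\Delta_W\|^2=o_P(1)$. If $W$ fits $Q_n(\cdot,\Sigma)$ with $\Sigma$ admissible, then $P_n\|\Sigma^{-1/2}\Delta_W\|^2=o_P(1)$. In both cases $W\stackrel P\to W^*$.
\end{Lem}
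\paragraph{Proof:} By (\ref{equiv}), $U_n(W)-U_n(W^0)\ge\ln(1+P_n\|A^{-1}\Delta_W\|^2)-o_P(1)$. In the second case, $\lambda^2=P_n\|\Sigma^{-1/2}\Delta_W\|^2$ satisfies $\lambda^2\le O_P(\rho_n)\lambda+O_P(1/n)$. This proves the first two claims, and gives $P_n\|\Delta_W\|^2=o_P(1)$. The functions $\|F_W-F_{W^*}\|^2$, $W\in\Theta_s$, form a Glivenko--Cantelli class (\cite{V}, Example 19.8). Their expectation is continuous in $W$ and, by analyticity and (A2), vanishes only at $W^*$. $\blacksquare$

\subsection{Quadratic expansion of the cost functions}
A Taylor expansion of $F_W$ is not enough, because $A^{-1}$ multiplies the remainder. We use an exact factorization instead. For two systems $u,u'$ of hidden weights, put
\[
\psi_j^{u,u'}(z)=\tilde z\int_0^1\phi'\big((u_j'+\lambda(u_j-u_j'))^T\tilde z\big)\,d\lambda ,
\]
and let $\Psi^{u,u'}$ be the column vector made of $1$, the $\phi(u_j^T\tilde z)$ and the $\psi_j^{u,u'}$. If $h=W-W^0$ has components $h_j=v_j-v_j^0$ and $\delta_j=u_j-u_j^0$, then
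\begin{equation}\label{fact}
\Delta_W=B(h)\Psi^{u,u^0},\qquad B(h)=\big(h_0,\dots,h_H,\ v_1^0\delta_1^T,\dots,v_H^0\delta_H^T\big).
\end{equation}
The map $B$ is linear, and $\|B(h)\|\ge c\|h\|$ for some $c>0$ by (A3). Thus $A^{-1}$ acts only on the linear factor. Write
\[
\Psi_0=\Psi^{u^0,u^0},\qquad M=E\Psi_0\Psi_0^T,\qquad \xi=P_n\eta\Psi_0^T,\qquad X=\sqrt n\,\xi M^{-1/2}.
\]

\begin{Lem}\label{feat}
$M$ has an invertible limit, and $X$ converges in law to a matrix of independent $\mathcal N(0,1)$ variables. If $u,u'\stackrel P\to u^*$ and $\Psi=\Psi^{u,u'}$, then
\[
P_n\|\Psi-\Psi_0\|^2=o_P(1),\quad P_n\Psi\Psi^T=M+o_P(1),\quad P_n\eta\Psi^T=\xi+o_P(n^{-1/2}).
\]
\end{Lem}
\paragraph{Proof:} The linear independence of the components of $\Psi^{u^*,u^*}$ is due to Fukumizu \cite{Fuk}; we recall the argument. A relation
\[
c_0+\sum_j\big(c_j\phi(u_j^{*T}\tilde z)+\ell_j(z)\phi'(u_j^{*T}\tilde z)\big)=0
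\]
on the support of $Z$, with $\ell_j$ affine, holds on $\R^{d'}$. On a generic line with parameter $\lambda$ we have, after changes of sign, $u_j^{*T}\tilde z=a_j+b_j\lambda$ with $b_j>0$ and distinct pairs $(a_j,b_j)$. The relation extends to complex $\lambda$. Among the units with $(c_j,\ell_j)\neq0$ on this line, take one with the largest $b_j$. It is the only one which can have a pole at $(-a_j+i\pi/2)/b_j$. A nonzero real affine function does not vanish at this point, so the double pole forces $\ell_j=0$, and then the simple pole forces $c_j=0$. Hence the relation is trivial.

Next, $\Psi^{u,u'}(z)$ is H\"older of order $1/2$ in $(u,u')$, with constant $C\|\tilde z\|^{3/2}$, and $E\|\eta\|^2\|\tilde Z\|^3<\infty$. So for bounded $u,u'$ the entries of $\eta(\Psi^{u,u'})^T$ have polynomial bracketing numbers in $L^2$. By Theorem 19.5 and Lemma 19.24 of \cite{V} and the law of large numbers, both $\Psi$ and $\Psi_0$ may be replaced by $\Psi^{u^*,u^*}$ with the stated errors. The central limit theorem gives the limit of $X$. $\blacksquare$

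\medskip
Define the linear map $\Lambda(h)=\sqrt n\,A^{-1}B(h)M^{1/2}$. By (\ref{fact}), $\|\Lambda(h)\|^2=n\,h^TI_0h$, where $I_0=E\big(\frac{\partial F_{W^0}}{\partial W}^T\Gamma_0^{-1}\frac{\partial F_{W^0}}{\partial W}\big)$ is the matrix of \cite{R1}.

\begin{Lem}\label{quad}
\begin{enumerate}
\item If $\Sigma$ is admissible and $W$ fits $Q_n(\cdot,\Sigma)$, then $\Sigma^{-1/2}B(W-W^0)=O_P(n^{-1/2})$.
\item Let $C_n$ be $U_n$, or $Q_n(\cdot,\Sigma)$ with $\Sigma\simeq\Gamma_0$. If $W$ fits $C_n$, then $\Lambda(W-W^0)=O_P(1)$. Whenever $\Lambda(W-W^0)=O_P(1)$,
\[
n\big(C_n(W)-C_n(W^0)\big)=\|X-\Lambda(W-W^0)\|^2-\|X\|^2+o_P(1).
\]
\end{enumerate}
\end{Lem}
\paragraph{Proof:} 1. Put $D=\Sigma^{-1/2}B(W-W^0)$. Lemmas \ref{cons} and \ref{feat} and (\ref{fact}) give
\[
\tr\big(D(M+o_P(1))D^T\big)\le O_P(n^{-1/2})\|D\|+O_P(1/n),
\]
which implies the claim.

2. Put $D=A^{-1}B(W-W^0)$. Under either hypothesis, $W\stackrel P\to W^*$ and $D=o_P(1)$. We have $A^{-1}\Gamma_n(W)A^{-T}=P_n\eta\eta^T+V$, with
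\[
V=DMD^T-\xi D^T-D\xi^T+o_P(\|D\|^2+1/n)=O_P(\|D\|^2+1/n).
\]
Since $P_n\eta\eta^T$ and $A^T\Sigma^{-1}A$ tend to $I_d$, both cost functions satisfy $C_n(W)-C_n(W^0)=\tr V+o_P(\|V\|)$. With $\Lambda=\sqrt nDM^{1/2}$, this reads
\begin{equation}\label{expan}
n\big(C_n(W)-C_n(W^0)\big)=\|X-\Lambda\|^2-\|X\|^2+o_P(1+\|\Lambda\|^2),
\end{equation}
and both assertions follow. $\blacksquare$

\subsection{Asymptotic distribution of $T_n$}
Let $\mu_n=n\min_{W\in\R^q}(W-W^0)^TI_0(W-W^0)$. Under $H_0$, $\mu_n=0$.

\begin{Theorem}\label{main}
Under (A1)--(A3),
\begin{enumerate}
\item $\sqrt n\,I_0^{1/2}(\hat W_n-W^0)\stackrel{\mathcal D}\to\mathcal N(0,I_s)$;
\item if $\mu_n\to\mu<\infty$, then $T_n$ converges in law to a $\chi^2_{s-q}$ with noncentrality $\mu$;
\item if $\mu_n\to\infty$, then $T_n\stackrel P\to\infty$.
\end{enumerate}
The same holds for the estimator and the statistic built on $Q_n(\cdot,\Sigma)$, for any $\Sigma\simeq\Gamma_0$.
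\end{Theorem}
\paragraph{Proof:} Let $\Pi_s$ and $\Pi_q$ be the orthogonal projections on the nonrandom spaces $\Lambda(\R^s)$ and $\Lambda(\R^q)$, of dimensions $s$ and $q$. The minimizer of $\|X-\Lambda(W-W^0)\|^2$ on $\R^s$ satisfies $\Lambda(W-W^0)=\Pi_sX=O_P(1)$. It belongs to $\Theta_s$, because $\|\Lambda(h)\|\ge c\sqrt n\|h\|$. Applying Lemma \ref{quad} at this point and at $\hat W_n$, we get $\Lambda(\hat W_n-W^0)=\Pi_sX+o_P(1)$. If $\mu_n$ is bounded, the same argument applies on $\R^q$, and
\[
T_n=\|(\Pi_s-\Pi_q)(X+\Lambda(W^0))\|^2+o_P(1),\qquad \|(\Pi_s-\Pi_q)\Lambda(W^0)\|^2=\mu_n .
\]
The map $\sqrt nI_0^{1/2}h\mapsto\Lambda(h)$ is an isometry. Every subsequence has a further subsequence along which this isometry, the projections and, if $\mu_n$ is bounded, $(\Pi_s-\Pi_q)\Lambda(W^0)$ converge. So 1 and 2 follow from the limit law of $X$.

For 3, let $W$ be the minimizer on $\Theta_q$ if $T_n\le K$, and $W^0$ otherwise. This point fits $U_n$, so $\mu_n1_{T_n\le K}\le\|\Lambda(W-W^0)\|^2=O_P(1)$ and $P(T_n\le K)\to0$. We have used the cost function only through part 2 of Lemma \ref{quad}, which gives the last assertion. $\blacksquare$

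\medskip
Since the sequence $A$ is arbitrary, we obtain under $H_0$, for every $C$,
\[
\sup_{\|A\|\le C,\ \det A\ne0}\ \sup_x\big|P(T_n\le x)-P(\chi^2_{s-q}\le x)\big|\to0 .
\]

\subsection{Identifiability is not sufficient}\label{sectwin}
Let $Z=(Z',Z'')\in\R\times\R^p$ be standard Gaussian. Take two outputs, each connected only to its own hidden unit, and no biases. Let $F_{W^0}(Z)=(\phi(Z'),\phi(Z'))^T$, with all nonzero weights equal to $1$, and let $\Theta_s$ be the ball of radius $1/2$ around $W^0$. We test the true hypothesis that the $2p$ weights leaving $Z''$ vanish. Here (A2) holds and $I_0$ is invertible, so the $\chi^2$ limit holds for every fixed $\Gamma_0$ \cite{R3}. But the two hidden units coincide.

\begin{Theorem}\label{twin}
In this model, let $A^{-1}(y_1,y_2)^T=((y_1+y_2)/\sigma,\ y_1-y_2)^T$ with $n\sigma^2\to0$. If $c_p$ is a quantile of fixed order of $\chi^2_{2p}$, then
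\[
\lim_{p\to\infty}\liminf_{n\to\infty}P(T_n>c_p)=1 .
\]
\end{Theorem}
\paragraph{Proof:} Lemmas \ref{lln} and \ref{cons} do not use (A3), so they apply to the minimizer $W$ on $\Theta_q$. Let $\lambda_1,\lambda_2$ be its weights leaving $Z'$. By Newton's interpolation formula, $A^{-1}\Delta_W=D\Psi$, where $D$ is a $2\times3$ matrix and $\Psi$ is made of the three divided differences of $\lambda\mapsto\phi(\lambda Z')$ at the nodes $1,\lambda_1,\lambda_2$. They are Lipschitz in the nodes, with a constant polynomial in $|Z'|$. They tend to $\phi(Z')$, $Z'\phi'(Z')$ and $Z'^2\phi''(Z')/2$, which are linearly independent since their poles have different orders. So Lemma \ref{feat} and (\ref{expan}) hold for this $\Psi$, and $n(U_n(W^0)-\min_{\Theta_q}U_n)$ is bounded by a variable which converges in law to $\chi^2_6$.

Now fix $y,w\in\R^p$ and put $\lambda=\sigma/\sqrt n$. Change the weights from $Z''$ to the two units into $\lambda y/2\pm\sqrt\lambda\,w$, and keep the other weights of $W^0$. Since $n\lambda\to0$, Taylor's formula shows that for this point $W$,
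\[
\sqrt nA^{-1}\Delta_W\to(f,0)^T\ \text{in }L^2,\qquad f=\phi'(Z')\,y^TZ''+\phi''(Z')\,(w^TZ'')^2 .
\]
Hence $n(U_n(W^0)-U_n(W))=2\sqrt nP_n\eta^{(1)}f-Ef^2+o_P(1)$, where $\eta^{(1)}$ is the first coordinate of $\eta$. After rescaling $y$ and $w$, the finite dimensional laws of this process converge to those of
\[
2y^Tg-\|y\|^2+2w^T(G+g_0I_p)w-3\|w\|^4 .
\]
Here $g\in\R^p$ and $g_0\in\R$ are standard Gaussian, $G$ is a matrix of the Gaussian orthogonal ensemble with off-diagonal variance $1$, and the three are independent. The supremum over $(y,w)$ is $\Xi_p=\|g\|^2+\frac13(\lambda_{\max}(G)+g_0)_+^2$. Taking maxima over larger and larger finite sets, we get
\[
\liminf_nP(T_n>2.2p)\ge P(\Xi_p>2.3p)-P(\chi^2_6\ge0.1p).
\]
Finally $\lambda_{\max}(G)/\sqrt p\stackrel P\to2$ (\cite{AGZ}, Theorem 2.1.22), so $\Xi_p/p\stackrel P\to7/3$, while $c_p/p\to2$. $\blacksquare$

\section{Asymptotic properties of $S_n^{(k)}$}
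By Theorem \ref{main}, $S_n^{(k)}$ has the same asymptotic level and local power as $T_n$ whenever $\Sigma_k\simeq\Gamma_0$. We now determine when this occurs.

\subsection{A sufficient condition}
\begin{Theorem}\label{nk}
Under (A1)--(A3), if $\kappa=o(n^k)$ then $\Sigma_k\simeq\Gamma_0$.
\end{Theorem}
\paragraph{Proof:} Replacing $\Sigma_0$ by the admissible matrix $\lambda_{\max}(\Gamma_0)I_d\preceq\kappa\Gamma_0$ does not change $\hat W^{(0)}$. By Lemma \ref{quad} and (\ref{fact}), $P_n\Delta_W\Delta_W^T\preceq O_P(1/n)\Sigma_l$ at $W=\hat W^{(l)}$. So (\ref{equiv}) gives
\[
(1-o_P(1))\Gamma_0\preceq\Sigma_{l+1}\preceq(1+o_P(1))\Gamma_0+O_P(1/n)\Sigma_l ,
\]
and by induction $\Sigma_k\preceq(1+o_P(1)+O_P(\kappa n^{-k}))\Gamma_0$. $\blacksquare$

\subsection{Analysis of one reweighting}
From now on we also assume:
\begin{itemize}
\item[(A4)] $d\ge2$ and no weight has been removed. The vectors $v_1^0,\dots,v_H^0$ do not depend on $n$ and have rank $r$. The smallest eigenvalue of $\Gamma_0$ is $\sigma^2$, with unit eigenvector $a$, and the others are bounded away from $0$.
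\end{itemize}
For $y\in\R^d$, let $\ul y=a^Ty$, and let $\bar y\in\R^{d-1}$ be the coordinates of $y$ along an orthonormal basis of $a^\perp$. Put $\alpha_j=\bar v_j^0$ and $\beta_j=\ul v_j^0$, and let $\bar\Gamma$ be the covariance of $\bar\varepsilon$. Define a matrix $R_l$, a vector $b_l$ and a number $g_l>0$ by
\[
y^T\Sigma_l^{-1}y=\bar y^TR_l^{-1}\bar y+(\ul y-b_l^T\bar y)^2/g_l^2 .
\]
Thus $R_l$ is the block of $\Sigma_l$ on $a^\perp$ and $g_l^2$ is its Schur complement, which is the current estimate of $\sigma^2$. At the start, $R_0=I_{d-1}$, $b_0=0$ and $g_0=1$.

Fix a step $l$. Let $(u_j,v_j)$ be the weights of $\hat W^{(l)}$ and let $e=Y-F_{\hat W^{(l)}}(Z)$ be its residual. Put
\[
\delta_j=u_j-u_j^0,\qquad x=x^{(l)}=(\beta_j\delta_j)_{1\le j\le H},\qquad \tau_j=|\beta_j|/g_l .
\]
By Lemma \ref{quad}, $\delta_j=O_P(n^{-1/2})$ and $\hat W^{(l)}$ is interior to $\Theta_s$.

\paragraph{First order conditions:} Stack the $\psi_j^{u,u^0}$ in a vector $\psi$, and the $\psi_j^{u,u}$ in a vector $\dot\psi$. Subscripts $i,j$ refer to the $H$ blocks. Let $f^\perp$ be the residual of the empirical regression of $f$ on $1$ and the $\phi(u_j^T\tilde Z)$. Let $\psi_*$ be the population version of $\psi^\perp$ at $W^*$, and put
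\[
N=E\psi_*\psi_*^T,\qquad \zeta=P_n\psi_*\bar\varepsilon^T .
\]
These matrices do not depend on $l$. By Lemma \ref{feat}, $N$ is positive definite and $\zeta=O_P(n^{-1/2})$.

The derivatives of $Q_n(\cdot,\Sigma_l)$ in $v_0,\dots,v_H$ vanish, which means $e=e^\perp$. So (\ref{fact}) gives
\begin{equation}\label{res}
e=\varepsilon^\perp-\sum_jv_j^0\,\delta_j^T\psi_j^\perp .
\end{equation}
Put $\theta=P_n\dot\psi\,\bar e^T$ and $\omega=P_n\dot\psi\,\ul e$. The variables $\bar\varepsilon$ and $\ul\varepsilon/\sigma$ are uncorrelated images of $\eta$ by bounded matrices. So (\ref{res}) and Lemma \ref{feat} give
\begin{equation}\label{scores}
\begin{aligned}
\theta_j&=\zeta_j-\sum_iN_{ji}\delta_i\alpha_i^T+o_P(n^{-1/2})=O_P(n^{-1/2}),\\
\omega&=-(N+o_P(1))x+O_P(\sigma n^{-1/2}),
\end{aligned}
\end{equation}
and the same formulas hold with $\psi$ in place of $\dot\psi$. The derivative in $u_j$ vanishes too, that is, $P_n(\dot\psi_je^T)\Sigma_l^{-1}v_j=0$, or
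\begin{equation}\label{foc}
\theta_jR_l^{-1}\bar v_j+(\omega_j-\theta_jb_l)(\ul v_j-b_l^T\bar v_j)/g_l^2=0 .
\end{equation}

\paragraph{The next matrix:} We have $\Sigma_{l+1}=P_nee^T$. By (\ref{res}), $P_n\bar e\,\ul e=P_n\bar e\,\ul\varepsilon-(P_n\bar e\,\psi^T)x$, where $P_n\bar e\,\ul\varepsilon=o_P(\sigma)$, and $P_n\ul e^2=(1+o_P(1))(\sigma^2+x^TNx)$. Therefore $R_{l+1}=\bar\Gamma+o_P(1)$ and
\begin{equation}\label{next}
\begin{aligned}
R_{l+1}b_{l+1}&=-\theta^Tx+o_P(\sigma+\|x\|n^{-1/2}),\\
g_{l+1}^2&=(1+o_P(1))(\sigma^2+x^TNx).
\end{aligned}
\end{equation}
So at every step $b_l=O_P(\sigma+g_ln^{-1/2})$ and $b_l=o_P(g_l)$. In particular $\Sigma_l\simeq\operatorname{diag}(R_l,g_l^2)$, and Lemma \ref{quad} yields
\begin{equation}\label{rough}
\|\bar v_j-\alpha_j\|+|\ul v_j-\beta_j|/g_l+\|x\|/g_l=O_P(n^{-1/2}),\qquad \ul v_j-b_l^T\bar v_j=\beta_j+o_P(g_l).
\end{equation}

\begin{Lem}\label{step}
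On the event that $\tau_j$ is at least a given positive constant,
\begin{equation}\label{steep}
\big((N+o_P(1))x\big)_j=\theta_j(c_j-b_l)+O_P(\sigma n^{-1/2}),
\end{equation}
where $c_j=(1+o_P(1))\,g_l^2\beta_j^{-1}R_l^{-1}\bar v_j=O_P(g_l/\tau_j)$. In all cases,
\begin{equation}\label{fine}
\|x\|=O_P(n^{-1/2})\Big(\sigma+g_ln^{-1/2}+g_l\sum_j\min(\tau_j,\tau_j^{-1})\Big).
\end{equation}
\end{Lem}
\paragraph{Proof:} For (\ref{steep}), solve (\ref{foc}) for $\omega_j$ and use (\ref{scores}) and (\ref{rough}). If $\tau_j<1$, then $\|x_j\|=g_l\tau_j\|\delta_j\|=O_P(g_l\tau_jn^{-1/2})$. The other blocks of $x$ solve the system (\ref{steep}), and every principal submatrix of $N$ is invertible. This gives (\ref{fine}). $\blacksquare$

\medskip
Thus, until it reaches $\sigma$, the estimate $g_l$ is divided by about $n$ at each step, except when it passes near one of the $|\beta_j|$. Such a passage can cost a factor $\sqrt n$. The rank $r$ will count the passages.

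\subsection{The exact threshold}
\begin{Theorem}\label{sharp}
Assume (A1)--(A4) and put $\nu=\max(k,2k-r)$.
\begin{enumerate}
\item If $n^\nu\sigma^2\to\infty$, then $\Sigma_k\simeq\Gamma_0$.
\item Suppose that $r<d$, or that some $v_j^0$, $j\ge2$, is neither parallel nor orthogonal to $v_1^0$. Let the tested weights be components of $u_1$, and let $m_n$ be the norm of their true value. For every sequence $\sigma$ with $n^\nu\sigma^2\to0$, there are unit vectors $a$ and numbers $\gamma$ with $\sigma=o(\gamma)$ such that, for $A=I_d-(1-\sigma)aa^T$,
\[
S_n^{(k)}\stackrel P\to0\ \text{ if }\ \sqrt n\,m_n/\gamma\to0,\qquad T_n\stackrel P\to\infty\ \text{ if }\ \sqrt n\,m_n/\sigma\to\infty .
\]
\end{enumerate}
\end{Theorem}
The first condition on $m_n$ holds under $H_0$, and both hold for $m_n=\sqrt{\sigma\gamma/n}$.

\paragraph{Proof of part 1:} If $\nu=k$, apply Theorem \ref{nk}. So assume $n^{2k-r}\sigma^2\to\infty$. By (\ref{next}), it suffices to prove $x^{(k-1)}=o_P(\sigma)$.

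Passing to a subsequence, we may assume that each $\beta_j$ is always or never zero, and that the ratios of the nonzero $|\beta_j|$ converge in $[0,\infty]$. Group the nonzero $\beta_j$ by order of magnitude, and let $\mathcal R$ contain one index from each group. A nontrivial linear relation between the $v_j^0$, $j\in\mathcal R$, would give the same relation between the $\beta_j$. This is impossible since one term would dominate. So $|\mathcal R|\le r$. The sum in (\ref{fine}) may be restricted to $\mathcal R$. Put, at step $l$,
\[
\pi_l=\prod_{j\in\mathcal R}\big(1+\sqrt n\min(\tau_j,\tau_j^{-1})\big).
\]
By (\ref{next}), (\ref{rough}) and (\ref{fine}), outside an event of arbitrarily small probability we have, for a constant $K$ and all $l<k$,
\[
g_{l+1}\le K(\sigma+\|x^{(l)}\|),\qquad \|x^{(l)}\|\le K\min\big(g_ln^{-1/2},\ \sigma n^{-1/2}+g_l\pi_l/n\big).
\]
Fix $\lambda>0$, let $n$ be large, and suppose that $\|x^{(k-1)}\|>\lambda\sigma$. If $\|x^{(l)}\|\le\lambda\sigma$ held at some step, it would hold at the next one. So $\|x^{(l)}\|>\lambda\sigma$ for all $l<k$, and with a larger $K$,
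\begin{equation}\label{decay}
\max\big(g_{l+1},\|x^{(l)}\|\big)\le Kg_l\min(n^{-1/2},\pi_l/n).
\end{equation}

Fix $j\in\mathcal R$. At each step, $\tau_j$ is multiplied by at least $\sqrt n/K$. So its factor in $\pi_l$, $l<k$, is at most $1+K$, except at its last value $\tau<1$ and at its first value $\tau'\ge1$. Each of these two factors is at most $1+\sqrt n$. If both occur, their product is
\[
(1+\sqrt n\,\tau)(1+\sqrt n/\tau')\le1+2\sqrt n+n\tau/\tau'\le(3+K)\sqrt n .
\]
Hence $\prod_{l<k}\pi_l=O(n^{r/2})$, and (\ref{decay}) gives $\lambda\sigma<\|x^{(k-1)}\|=O(n^{r/2-k})$. This is false for large $n$. $\blacksquare$

\paragraph{Proof of part 2:} Choose $L\to\infty$ with $L=o(\sqrt n)$ and $L^rn^{\nu/2}\sigma\to0$. Assume first $r\ge2$, and define
\[
\gamma_1=n^{-1/2},\qquad \gamma_{l+1}=\frac{\gamma_l}{L\sqrt n}\ \ (1\le l<r),\qquad \gamma_{l+1}=\frac{\gamma_l}n\ \ (l\ge r).
\]
Put $\gamma=\gamma_k=L^{1-\min(k,r)}n^{-\nu/2}$, so that $\sigma=o(\gamma)$.

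Number the units $2,\dots,H$ so that $v_1^0,\dots,v_r^0$ are independent. Take fixed vectors $a_1,\dots,a_r$ with $a_i^Tv_j^0=1_{i=j}$ for $i,j\le r$, and with $a_1$ not parallel to $v_1^0$. This is possible. If $r<d$, add to $a_1$ a vector orthogonal to $v_1^0,\dots,v_r^0$. If $r=d$, take for $v_2^0$ the vector given by the hypothesis. Let $a$ be the unit vector proportional to
\[
a_1+L\sum_{i=2}^r\gamma_{i-1}a_i ,
\]
and choose convergent bases of $a^\perp$. Then $\bar\Gamma=I_{d-1}$, $\sqrt n\zeta$ has a nondegenerate Gaussian limit, and $\lim\alpha_1\ne0$.

Let $J_i$ be the set of units $j$ for which $i$ is the first index with $a_i^Tv_j^0\neq0$. These sets partition the units, and $i\in J_i$. For $j\in J_1$, $\beta_j$ has a nonzero limit. For $j\in J_i$ with $i\ge2$, both $\beta_j/(L\gamma_{i-1})$ and $\alpha_j$ have nonzero limits, and we put $w_j=\lim L\gamma_{i-1}\alpha_j/\beta_j\ne0$.

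Write $y\asymp\lambda$ if $\|y\|/\lambda$ and its inverse are $O_P(1)$. We prove by induction that $x^{(l)}\asymp\gamma_{l+1}$ for $l<k$. By (\ref{next}), this implies $g_{l+1}\asymp\gamma_{l+1}$.

\medskip\noindent\emph{Step $l=0$.} Equations (\ref{scores}) and (\ref{foc}) read
\begin{equation}\label{ols}
\sum_iG_{ji}\delta_i=\zeta_j\alpha_j+o_P(n^{-1/2}),\qquad G_{ji}=(v_j^{0T}v_i^0)N_{ji}.
\end{equation}
The matrix $G$ is positive definite, since $\delta^TG\delta\ge\lambda_{\min}(N)\sum_j\|v_j^0\|^2\|\delta_j\|^2$. As $(G^{-1})_{11}$ is invertible and $\lim\alpha_1\ne0$, the vector $\sqrt n\delta_1$ has a nondegenerate Gaussian limit. So $x^{(0)}\asymp\gamma_1$.

\medskip\noindent\emph{Steps $1\le l<r$.} Let $J=J_1\cup\dots\cup J_{l+1}$. Since $g_l\asymp\gamma_l$, we have $\tau_j^{-1}=O_P(n^{-1/2})$ on $J\setminus J_{l+1}$, $\tau_j\asymp L$ on $J_{l+1}$, and $\tau_j=O_P(n^{-1/2})$ outside $J$. Moreover $\sigma$ and $\gamma_l/n$ are $o(\gamma_{l+1})$. So $x_j=o_P(\gamma_{l+1})$ outside $J$, and Lemma \ref{step} gives $x=O_P(\gamma_{l+1})$ and
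\begin{equation}\label{slow}
\sum_{i\in J}N_{ji}x_i=\frac{g_l^2}{L\gamma_l}\,\theta_jw_j\,1_{j\in J_{l+1}}+o_P(\gamma_{l+1}),\qquad j\in J .
\end{equation}
It remains to see that $\theta_{l+1}w_{l+1}\asymp n^{-1/2}$. For $j\in J$, (\ref{rough}) gives $\delta_j=O_P(n^{-1/2}/\tau_j)=o_P(n^{-1/2})$. For $j\notin J$, we have $\omega_j-\theta_jb_l=O_P(g_ln^{-1/2})$ and $\ul v_j-b_l^T\bar v_j=o_P(g_l)$, so (\ref{foc}) gives $\theta_j\alpha_j=o_P(n^{-1/2})$. By (\ref{scores}), the $\delta_j$, $j\notin J$, therefore solve (\ref{ols}) with both indices restricted to the complement of $J$. Up to $o_P(n^{-1/2})$, the block $\theta_{l+1}$ is then $\zeta_{l+1}$ plus a fixed linear function of $(\zeta_j)_{j\notin J}$. So $\sqrt n\,\theta_{l+1}w_{l+1}$ has a nondegenerate Gaussian limit, as required.

\medskip\noindent\emph{Steps $l\ge r$.} From step $r-1$ on, all the $\tau_j$ tend to infinity, so $\theta=\zeta+o_P(n^{-1/2})$. For $l\ge r$ we even have $\tau_j/\sqrt n\stackrel P\to\infty$, so $c_j=o_P(\gamma_ln^{-1/2})$. By (\ref{next}), $b_l=-\zeta^Tx^{(l-1)}+o_P(\gamma_ln^{-1/2})$, and (\ref{steep}) becomes
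\[
Nx^{(l)}=\zeta\zeta^Tx^{(l-1)}+o_P(\gamma_{l+1}).
\]
Together with (\ref{slow}) at step $r-1$, this gives, for $i=l-r+1$,
\[
\frac{x^{(l)}}{\gamma_{l+1}}=\frac{g_{r-1}^2}{\gamma_{r-1}^2}\,\Phi(\sqrt n\zeta)+o_P(1),\qquad \Phi(\zeta)=(N^{-1}\zeta\zeta^T)^iN^{-1}\big(\zeta_jw_j1_{j\in J_r}\big)_j .
\]
The polynomial map $\Phi$ is not identically zero. Indeed, if $y\ne0$ is supported on block $r$, then $\Phi(yw_r^T)=\|w_r\|^{2i+2}(y^TN^{-1}y)^iN^{-1}y$. So $\Phi$ is almost surely nonzero at the Gaussian limit of $\sqrt n\zeta$, and $x^{(l)}\asymp\gamma_{l+1}$.

\medskip\noindent\emph{The case $r=1$.} Put $\gamma_0=1$, $\gamma_1=1/(L\sqrt n)$, $\gamma_{l+1}=\gamma_l/n$ for $l\ge1$, and $\gamma=\gamma_k$. Again $\sigma=o(\gamma)$. Let $a$ make an angle $1/L$ with $v_1^0$ in a fixed plane, and let $J_1$ contain all the units. Every $\beta_j$ has a nonzero limit, and $w_j=\lim L\alpha_j/\beta_j\neq0$. Since $\alpha_j\to0$, we have $\theta=\zeta+o_P(n^{-1/2})$ at every step. At step $0$, (\ref{steep}) applies to all units with $c_j=(w_j+o_P(1))/L$, and gives (\ref{slow}) for $l=0$. So $x^{(0)}\asymp\gamma_1$, and the steps $l\ge1$ go as above.

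\medskip\noindent\emph{The two statistics.} At step $k$ we have $g_k\asymp\gamma$, and each $\tau_j$ tends to $0$ or to infinity. Since $\lim\beta_1\ne0$, (\ref{fine}) gives $\delta_1=o_P(\gamma n^{-1/2})$. Let $W'\in\Theta_q$, with hidden weights $u'$, be obtained from $\hat W^{(k)}$ by setting the tested weights to $0$. If $\sqrt n\,m_n/\gamma\to0$, then $u_1'-u_1=o_P(\gamma n^{-1/2})$. Since $\Sigma_k^{-1/2}=O_P(1/\gamma)$,
\[
\Sigma_k^{-1/2}(F_{W'}-F_{\hat W^{(k)}})=D\psi_1^{u',u},\qquad D=\Sigma_k^{-1/2}v_1(u_1'-u_1)^T=o_P(n^{-1/2}).
\]
By Lemmas \ref{feat} and \ref{quad}, $\Sigma_k^{-1/2}P_ne(\psi_1^{u',u})^T=O_P(n^{-1/2})$. Hence
\[
0\le S_n^{(k)}\le n\big(Q_n(W',\Sigma_k)-Q_n(\hat W^{(k)},\Sigma_k)\big)=O_P\big(n\|D\|^2+\sqrt n\|D\|\big)=o_P(1).
\]
Finally, the block $v_1^0\delta_1^T$ of $B(h)$ shows that $\mu_n\ge c\,n\beta_1^2m_n^2/\sigma^2$ for some $c>0$. So the assertion on $T_n$ follows from Theorem \ref{main}. $\blacksquare$

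\section{Conclusion}
With a fixed covariance matrix, the cost function $U_n$ and a single reweighting of least squares are equivalent to first order. They separate when the noise is nearly singular. The test based on $U_n$ remains valid for every bounded covariance matrix, under the moment conditions of \cite{R1}, whereas each reweighting extends the range of least squares only by a factor $n$ or $n^2$ in the condition number. The uniformity comes from the factorization (\ref{fact}) together with the linear independence of distinct hidden units and their derivatives. Theorem \ref{twin} shows that it does not extend to every regular regression model.

Some cases are not settled here. For a network covered by part 2 of Theorem \ref{sharp}, the bound $n^k$ of Theorem \ref{nk} is optimal over all spectra when $k\le r$. When $k>r$ and several eigenvalues are small, we only know that the exponent lies between $k$ and $2k-r$. We have not treated the boundary case where $n^\nu\sigma^2$ has a finite positive limit, nor the sharpness of the threshold in the orthogonal configuration.

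\end{document}
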